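# Sup-norm stationarity without derivatives under Hölder continuity: an almost dimension-free coordinate descent method and the threshold β = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact function values a randomized method needs to find a point with $\|\nabla f(x)\|_\infty\le\epsilon$. Here $f:\mathbb R^n\to\mathbb R$ is bounded below, and its gradient is Hölder continuous with exponent $\beta$ in the Euclidean norm. The exponent and bounds on the Hölder constant and the initial gap are known. Neither convexity nor sparsity is assumed. For $\beta<1/2$, we give a coordinate descent method that needs only $\mathcal O(\epsilon^{-(1+\beta)/\beta}\log\log n)$ values. We also prove that every randomized method that receives full gradients needs $\Omega(\epsilon^{-(1+\beta)/\beta})$ of them once $n\ge C\log^2(1/\epsilon)$. Thus, for $\beta<1/2$, gradients save at most a factor $\log\log n$. This fails for every $\beta\ge1/2$. For $\beta>1/2$, including the Lipschitz case, the optimal number of values is $\Theta(\epsilon^{-3}\log(1/\epsilon))$ when $\epsilon^{-C}\le n\le e^{1/\epsilon}$, and the same method attains it.

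**Keywords:** Coordinate descent, derivative-free optimization, Hölder continuity, evaluation complexity, lower bounds

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\tag{1}$$

where $n$ is large and $f$ is a possibly non-convex function whose gradient is Hölder continuous with exponent $\beta\in(0,1]$. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|_\infty\le\epsilon$.

In [1], Amaral, Andreani, Secchin and Silva proved that a block coordinate descent (BCD) method reaches such a point in $\mathcal O(\epsilon^{-(1+\beta)/\beta})$ iterations. This is the order known for methods with a single block [11, 20], and their constant involves neither the number of variables nor the number of blocks. However, one iteration may inspect every partial gradient before it finds a block worth updating. With blocks of size one, the resulting bound on evaluations is $n$ times larger. This raises two questions. Can a coordinate method match the full gradient method when every scalar it requests is counted? And is $\epsilon^{-(1+\beta)/\beta}$ the right benchmark?

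The usual bounds for methods that use function values grow at least linearly with $n$. They are stated for the Euclidean norm of the gradient; see [12] for the bound $\mathcal O(n\epsilon^{-2})$ and [18] for the Hölder case. In [4, 19], a logarithmic dependence is obtained for sparse or compressible gradients. In [16], it is reduced to a doubly logarithmic one, again under approximate sparsity. In [17], random sign estimators are combined with mirror descent to obtain a logarithmic dependence in the geometry of the sup-norm, for Lipschitz gradients.

In [5], the order $\epsilon^{-2}$ was proved optimal for Lipschitz gradients. The gradient norm of that hard function grows with the length of its chain, so rescaling it does not give the order $\epsilon^{-(1+\beta)/\beta}$ when $\beta<1$. Lipschitz gradients in fixed dimension are treated in [22], Hölder classes in one variable in [21], and deterministic methods with function values in [14]. In [2], a lower bound of order $\epsilon^{-3}$ was proved for stochastic gradients. In our setting the oracle has no noise.

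We answer both questions when the full gradient is Hölder continuous. This hypothesis is stronger than the blockwise one of [1]. Hence our lower bounds apply to the class considered there, while our upper bounds need the stronger hypothesis.

### 1.1 Summary of contributions

Let $r=(1+\beta)/\beta$. Constants depend only on $\beta$, the Hölder constant and the initial gap, and $\epsilon$ is small.

- For $\beta<1/2$, a monotone method that changes one coordinate per iteration finds an $\epsilon$-stationary point with probability at least $3/4$ from $\mathcal O(\epsilon^{-r}\log\log n)$ function values. For $\beta>1/2$, it needs $\mathcal O(\epsilon^{-3}(\log(1/\epsilon)+\log\log n))$ values (Theorem 4).
- For every $\beta$ and $n\ge C\log^2(1/\epsilon)$, every randomized method with full gradients needs $\Omega(\epsilon^{-r})$ evaluations (Theorem 8). So the exponent in [1, Theorem 8] is optimal among first-order methods.
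- For $n\ge\epsilon^{-C}$, every randomized method with values and directional derivatives needs $\Omega(\epsilon^{-3}\log(1/\epsilon)+\epsilon^{-1}\log\log n)$ evaluations (Theorem 11). Consequently, values are within a factor $\log\log n$ of gradients exactly when $\beta<1/2$ (Corollary 12).
- For Lipschitz gradients, a restarted version returns a certified $\epsilon$-stationary point after $\mathcal O((n+n^{1/3}\epsilon^{-2})\log n)$ values in expectation (Theorem 5).

### 1.2 Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Logarithms are natural and $n\ge16$. From now on, the constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $\beta$.

Section 2 contains the method and its complexity. Section 3 contains the lower bounds, and Section 4 the conclusions.

## 2 Coordinate descent with multilevel gradient estimates

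**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\beta$ for all $x,y$, and $f(0)-\inf f\le1$.

The unit constants are a normalization. If the Hölder constant is $L$ and the initial gap is at most $\Delta$, rescaling $x$ and $f$ replaces $\epsilon$ by $\epsilon\,(L\Delta^\beta)^{-1/(1+\beta)}$ in every statement.

Assumption 1 gives $|f(x+s)-f(x)-\langle\nabla f(x),s\rangle|\le\|s\|^{1+\beta}$. Hence, for a unit vector $e$ and $a>0$,

$$\langle\nabla f(x),e\rangle\ge a\quad\Longrightarrow\quad f\big(x-(a/2)^{1/\beta}e\big)\le f(x)-(a/2)^r.\tag{2}$$

In particular, $\|\nabla f(x)\|\le2$ whenever $f(x)\le f(0)$.

A *measurement* of a vector $v$ is the number $\langle a,v\rangle$, for a vector $a$ of our choice, up to a positive error that we prescribe. By forward differences, two values of $f$ give a measurement of $\nabla f(x)$, and four give one of $\nabla f(x)-\nabla f(y)$.

We need the following recovery procedure. It combines hashing [7] with the adaptive search of Indyk, Price and Woodruff [9]; see [10] for closely related sup-norm bounds. We prove the form that we use.

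**Lemma 1.** *Let $B\ge\delta>0$, $0<p\le1/2$ and $\kappa=B^2/\delta^2$. There is a randomized procedure $\mathrm{Rec}(v,B,\delta,p)$ that always makes $\mathcal O(\kappa(\log(\kappa/p)+\log\log n))$ measurements of $v\in\mathbb R^n$. If $\|v\|\le B$, its output $\hat v$ satisfies $\|\hat v-v\|_\infty\le\delta$ with probability at least $1-p$.*

*Proof.* Call $i$ *heavy* if $|v_i|>\delta$. There are at most $\kappa$ heavy indices. It suffices to list $\mathcal O(\kappa)$ indices that include them, measure those entries, and set the others to zero. We treat measurements as exact, since every estimate below has a margin that absorbs sufficiently small errors. Put $D_0=C(\kappa/p)^2$ and $M=\lceil C\kappa^2D_0^3/p\rceil$, with $C$ a large absolute constant.

Assign the indices independently and uniformly to buckets $I_1,\dots,I_M$. With independent random signs $\xi_j$, let $y_b=\sum_{j\in I_b}\xi_jv_j$. Then $\|y\|^2$ has mean $\|v\|^2$ and variance at most $2B^4/M$. By the inequalities of Chebyshev and Markov, with probability at least $1-p/4$ we have $\|y\|\le2B$, and the bucket $I_b$ of each heavy $i$ satisfies

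$$|y_b|\ge\tfrac34\delta,\qquad\sum_{j\in I_b\setminus\{i\}}v_j^2\le\delta^2D_0^{-3}.$$

Draw $m=\lceil512\kappa\log(8M/p)\rceil$ random sign vectors $\zeta^l\in\{\pm1\}^M$, and set $\hat y=\frac1m\sum_l\langle\zeta^l,y\rangle\zeta^l$. Each inner product is one measurement of $v$. Hoeffding's inequality gives $\|\hat y-y\|_\infty\le\delta/8$ with probability at least $1-p/4$. Keep the buckets with $|\hat y_b|\ge\delta/2$. They contain all heavy indices. They also have $|y_b|\ge\delta/4$, so there are at most $64\kappa$ of them. If there are more, return zero.

Search each kept bucket $I$ in rounds, starting with $D=D_0$. If $D<n$, give the indices of $I$ independent uniform labels $l_j\in\{1,\dots,\lceil D\rceil\}$. Otherwise put $l_j=j$ and make this the last round. With fresh signs, measure

$$Y_0=\sum_{j\in I}\xi_jv_j,\qquad Y_1=\sum_{j\in I}\xi_jl_jv_j.$$

Retain the indices whose label is the integer nearest to $Y_1/Y_0$ (none if $Y_0=0$), and replace $D$ by $D^{7/6}$. There are $\mathcal O(\log\log n)$ rounds, and at most one index survives.

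Suppose that a round starts with a heavy $i\in I$ and $\sum_{j\in I\setminus\{i\}}v_j^2\le\delta^2D^{-3}$. By Chebyshev's inequality, both $|Y_0-\xi_iv_i|$ and $|Y_1-l_iY_0|$ are at most $\delta/4$, except with probability $32/D$. Then $|Y_1/Y_0-l_i|\le1/3$, so $i$ is retained. By Markov's inequality, the other entries with label $l_i$ have squared norm at most $\delta^2D^{-7/2}$, except with probability $D^{-1/2}$. This is the hypothesis for the next round. Summing over rounds and heavy indices bounds the failure probability by $\mathcal O(\kappa D_0^{-1/2})\le p/2$. □

The method takes a greedy coordinate step based on an estimate of the gradient. The estimate is updated through gradient differences, as in [8, 13], and these are arranged dyadically, as in [3].

---

**Algorithm 1** Multilevel coordinate descent

Let $x^0\in\mathbb R^n$ and $G\ge\epsilon>0$. Put $B_j=2^{j\beta}\epsilon/4$, and let $J$ be the least integer with $B_J\ge G$. For $0\le j\le J$, define

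$$\omega_j=2^{j(2\beta-1)/3},\qquad Z=\sum_{j=0}^J\omega_j,\qquad\delta_j=\frac{\epsilon\,\omega_j}{4Z},\qquad p_j=\frac{\omega_j}{8Z}.$$

Let $N=\lceil8(2G/\epsilon)^r\rceil$. Initialize $k\leftarrow0$.

**Step 1:** If $2^J$ divides $k$, set $g^k=\mathrm{Rec}(\nabla f(x^k),B_J,\delta_J,p_J)$. Otherwise, let $2^j$ be the largest power of two dividing $k$, and set
$$g^k=g^{k-2^j}+\mathrm{Rec}\big(\nabla f(x^k)-\nabla f(x^{k-2^j}),B_j,\delta_j,p_j\big).$$

**Step 2:** Choose $i$ maximizing $|g_i^k|$, and set $x^{\rm trial}=x^k-(\epsilon/4)^{1/\beta}\operatorname{sgn}(g_i^k)e_i$.

**Step 3:** If $f(x^{\rm trial})\le f(x^k)-(\epsilon/4)^r$, set $x^{k+1}=x^{\rm trial}$. Otherwise, set $x^{k+1}=x^k$.

**Step 4:** Take $k\leftarrow k+1$. If $k<N$, go to Step 1. Otherwise, return $x^\ell$, with $\ell$ uniform in $\{0,\dots,N-1\}$.

---

Each call of Rec uses fresh randomness. The role of $\beta=1/2$ can be read from Step 1. Over $2^j$ iterations the gradient changes by at most $2^{j\beta}\epsilon/4$. Recovering this change to accuracy of order $\epsilon$ costs about $2^{2j\beta}$ measurements, and it is done once every $2^j$ iterations. The costs per iteration, $2^{j(2\beta-1)}$, are summable precisely when $\beta<1/2$.

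### 2.1 Convergence and complexity analysis

Write $\bar k=2^J\lfloor k/2^J\rfloor$.

**Lemma 2.** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb P\big(\|\nabla f(x^\ell)\|_\infty>\epsilon\ \text{ and }\ \|\nabla f(x^{\bar\ell})\|\le G\big)\le\frac18+\frac{\mathbb E[f(x^0)-f(x^N)]}{8(G/2)^r}.$$

*Proof.* Say that a call at level $j$ *fails* if its argument has norm at most $B_j$ and its error exceeds $\delta_j$. Conditionally on the past, this has probability at most $p_j$. For $j<J$ the norm bound always holds, because $\|x^k-x^{k-2^j}\|\le2^j(\epsilon/4)^{1/\beta}$.

Fix $k$. Unrolling Step 1 writes $g^k$ as a sum of outputs of Rec, with at most one from each level. The set of these calls depends only on $k$, and their arguments sum to $\nabla f(x^k)$. The call at level $J$ has argument $\nabla f(x^{\bar k})$. With probability at least $7/8$, none of them fails.

Suppose that none fails, that $\|\nabla f(x^{\bar k})\|\le G$, and that $x^k$ is not $\epsilon$-stationary. Then $\|g^k-\nabla f(x^k)\|_\infty\le\epsilon/4$, so the index in Step 2 has $\operatorname{sgn}(g_i^k)\,\partial_if(x^k)\ge\epsilon/2$. By (2), the trial point is accepted.

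At most $(f(x^0)-f(x^N))/(\epsilon/4)^r$ trial points are accepted. Averaging over $k$ and using $N(\epsilon/4)^r\ge8(G/2)^r$ completes the proof. □

**Lemma 3.** *Let $Q=G/\epsilon$. Algorithm 1 uses $\mathcal O(T(Q))$ values of $f$, where*

$$T(Q)=\begin{cases}Q^r\log\log n,&\beta<1/2,\\ Q^3\log^3(2Q)\,\big(\log(2Q)+\log\log n\big),&\beta=1/2,\\ Q^3\big(\log(2Q)+\log\log n\big),&\beta>1/2.\end{cases}$$

*Proof.* We have $N=\Theta(Q^r)$ and $2^J=\Theta(Q^{1/\beta})=\mathcal O(N)$. So level $j$ is called $\mathcal O(2^{-j}N)$ times. Its parameter $\kappa_j=B_j^2/\delta_j^2\ge1$ satisfies $2^{-j}\kappa_j=Z^2\omega_j$ and $\log(\kappa_j/p_j)=\mathcal O(1+j+\log Z)$. By Lemma 1, the total number of values is

$$\mathcal O\Big(NZ^2\sum_{j=0}^J\omega_j\,(j+\log Z+\log\log n)\Big).$$

If $\beta<1/2$, both $Z$ and $\sum_jj\omega_j$ are bounded. If $\beta=1/2$, then $Z=J+1$ and $r=3$. If $\beta>1/2$, then $Z^3=\mathcal O(Q^{2-1/\beta})$, so $NZ^3=\mathcal O(Q^3)$. □

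**Theorem 4.** *Suppose that Assumption 1 holds and $\epsilon\le1/2$. With $x^0=0$ and $G=2$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $3/4$. It uses $\mathcal O(T(1/\epsilon))$ values of $f$ and no derivatives.*

*Proof.* The method is monotone, so $\|\nabla f(x^k)\|\le2$ for all $k$. Also, $f(x^0)-f(x^N)\le1$. Apply Lemmas 2 and 3. □

**Remark 1.** For $\beta=1$, the exponent $3$ is also what one obtains by inserting random sign estimators, as in [17], into the one-step recursion of [8]. For general $\beta$, that calculation gives the exponent $r+1$. The separate accuracies at the dyadic levels are what reduce it to $\max\{r,3\}$.

The method of [1] ends with a certificate of stationarity. Restarting provides one here as well, and for $\beta>1/2$ it lowers the cost in moderate dimension.

**Theorem 5.** *Suppose that Assumption 1 holds with $\beta>1/2$. There is a randomized method that stops almost surely, returns only $\epsilon$-stationary points, and uses*

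$$\mathcal O\Big(\big(n+n^{\frac{2\beta-1}{3\beta}}\epsilon^{-r}\big)\log n\Big)$$

*values of $f$ in expectation.*

*Proof.* It suffices to reach the tolerance $3\epsilon/2$. Put $G=n^{1/3}\epsilon$ and start at the origin. In each round, run Algorithm 1 from the current point. Then estimate $\nabla f(x^\ell)$ and $\nabla f(x^{\bar\ell})$ by forward differences, with Euclidean error at most $\epsilon/4$. By Lemma 3, a round costs $\mathcal O(n\log n)$ values.

Take a step of length $(G/4)^{1/\beta}$ from $x^{\bar\ell}$ against the second estimate. The better of this point and $x^N$ becomes the current point. Let $Y\ge0$ be the decrease of $f$ in the round. Finally, stop and return $x^\ell$ if the first estimate has sup-norm at most $5\epsilon/4$. This test accepts every $\epsilon$-stationary point and certifies the tolerance $3\epsilon/2$.

If $\|\nabla f(x^{\bar\ell})\|>G$, then (2) with $a=G/2$ gives $Y\ge(G/4)^r$. Hence, conditionally on the earlier rounds, Lemma 2 yields

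$$\tfrac78\le\mathbb P(\text{stop})+2(G/4)^{-r}\,\mathbb EY.$$

The decreases sum to at most $1$, so the expected number of rounds is $\mathcal O(1+G^{-r})$. The claim follows from $1-r/3=(2\beta-1)/(3\beta)$. □

### 2.2 Practical aspects

**Cost model.** We count evaluations in exact arithmetic. A measurement perturbs many coordinates and generally takes at least $n$ arithmetic operations. The method is therefore intended for problems in which evaluating $f$ is the dominant cost.

**Randomization.** It cannot be avoided. Suppose that a deterministic method requests at most $n/2-1$ values, and answer zero to all of them. The projector onto the orthogonal complement of its queries and its output has a diagonal entry of at least $1/2$. So that complement contains a unit vector $a$ with $\|a\|_\infty\ge1/\sqrt2$. The function $\frac12\sin\langle a,x\rangle$ satisfies Assumption 1 and agrees with the answers, but the output is not $\frac13$-stationary.

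## 3 Lower bounds

Let $\mathcal N_0(n,\epsilon)$ be the least number of function values with which some randomized method finds an $\epsilon$-stationary point, with probability at least $3/4$, for every $f$ satisfying Assumption 1. Define $\mathcal N_{\rm dir}$ in the same way when each call also returns one directional derivative of the method's choice, and $\mathcal N_1$ when it returns the whole gradient. Then $\mathcal N_1\le\mathcal N_{\rm dir}\le\mathcal N_0$, and (2) gives $\mathcal N_1=\mathcal O(\epsilon^{-r})$.

Queries may lie anywhere in $\mathbb R^n$, and we count the output as a last query. Our hard functions are random, so by averaging it suffices to consider deterministic methods.

Fix three smooth functions on $\mathbb R$:

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\Psi(t)=\int_{-\infty}^t\psi$;
- $\phi$ is odd, with $\phi(t)=t$ on $[-4,4]$, $|\phi|\le5$, $0\le\phi'\le1$, and $\phi'$ compactly supported.

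Since $\psi\ge0$ and $\psi''$ is bounded, we have $(\psi')^2\le C\psi$ for a constant $C$.

### 3.1 Methods with full gradients

As in [5], the hard function reveals its hidden parameters one after another. To keep its gradient Hölder continuous, we arrange them in a binary tree whose higher levels vary on longer scales.

For $0\le h\le H$, put

$$\lambda_h=2^{2h/(2+\beta)},\qquad m_h=400(h+1),\qquad c_h=m_h\lambda_h.$$

Both $\sum_h2^{-h}c_h$ and $\sum_h2^h\lambda_h^{-1-\beta}$ are bounded independently of $H$. The variable $v$ has two groups of $m_h$ coordinates at each level $h$, so its dimension is $\mathcal O(H^2)$. A *key* on a group of level $h$ is a function

$$u(v)=\frac1{m_h}\sum_{j\in\text{group}}\phi(\zeta_jv_j/\lambda_h),$$

where the $\zeta_j$ are independent random signs. It satisfies $|u|\le5$, and its gradient and Hessian have norms $\mathcal O(\lambda_h^{-1})$ and $\mathcal O(\lambda_h^{-2})$. For fixed $v$, Hoeffding's inequality gives

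$$\mathbb P(u(v)\ge1)\le e^{-8(h+1)}.\tag{3}$$

For $F\ge0$ and $0\le G\le E$, define

$$\begin{aligned}\mathcal L_h(F,w,u,G;E)={}&[1-\psi(u-1)]\,\big[E+F+c_h\big(10-\psi(w)(u+5)\big)\big]\\&+\psi(u-1)\,G+c_h\,[2-\Psi(u)+\Psi(u-2)].\end{aligned}$$

This expression switches from $F$ to $G$ as $u$ goes from $2$ to $3$, and it lies in $[0,E+F+12c_h]$. The bracket containing $F$ is at least $G$. Therefore

$$\partial\mathcal L_h/\partial u\le-c_h\qquad\text{if }2\le u\le3,\ \text{ or if }u<2\text{ and }w\ge2.\tag{4}$$

We define random pairs $(F_h,w_h)$ recursively. Let $w_0$ be a key of level $0$, and put $F_0=\mathcal L_0(0,2,w_0,0;0)$ and $E_0=12c_0$. For $h\ge1$, take independent copies $(F',w')$ and $(F'',w'')$ of $(F_{h-1},w_{h-1})$, defined *on the same variables*. Take independent keys $u$ and $w_h$ on the two groups of level $h$, and put

$$F_h=\mathcal L_h\big(F',w',u,\ \mathcal L_h(F'',w'',w_h,0;0);\ E_{h-1}+12c_h\big),\qquad E_h=2E_{h-1}+24c_h.$$

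Then $0\le F_h\le E_h=\mathcal O(2^h)$. Finally, let

$$W(v)=\sum_{h=0}^H\ \sum_{j\text{ of level }h}\lambda_h\big[\Psi(v_j/\lambda_h-2)+\Psi(-v_j/\lambda_h-2)\big].$$

This function is deterministic and nonnegative, and $W(0)=0$.

**Lemma 6.** *The gradients of $F_H$ and $W$ are $\beta$-Hölder with constant $\mathcal O(1)$, and $\|\nabla F_H\|=\mathcal O(2^H)$. Moreover, $\|\nabla(F_H+W)(v)\|_\infty\ge1$ whenever $w_H(v)<2$.*

*Proof.* Write $F_h=\alpha'F'+\alpha''F''+\rho$, where $\alpha'=1-\psi(u-1)$ and $\alpha''=\psi(u-1)[1-\psi(w_h-1)]$. The functions $\alpha'$, $\alpha''$ and $2^{-h}\rho$ depend smoothly on the four keys $u,w_h,w',w''$, with bounds independent of $h$. So their gradients are $\mathcal O(\lambda_h^{-1})$ and their Hessians are $\mathcal O(\lambda_h^{-2})$. We have

$$\nabla F_h=\alpha'\nabla F'+\alpha''\nabla F''+e,\qquad e=F'\nabla\alpha'+F''\nabla\alpha''+\nabla\rho,$$

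with $\|e\|=\mathcal O(2^h/\lambda_h)$. The weights $\alpha',\alpha''$ are nonnegative with sum at most $1$. Summing a geometric series gives $\|\nabla F_h\|=\mathcal O(2^h/\lambda_h)$, and hence $e$ is Lipschitz with constant $\mathcal O(2^h/\lambda_h^2)$.

Between two points at distance $t$, the changes in $e$ and in the weights thus contribute

$$\mathcal O\big((2^h/\lambda_h)\min\{1,t/\lambda_h\}\big)=\mathcal O(2^h\lambda_h^{-1-\beta}t^\beta).$$

So the Hölder constant increases by $\mathcal O(2^h\lambda_h^{-1-\beta})$ at level $h$, which is summable. Level $h$ of $W$ contributes $\mathcal O(\sqrt{m_h}\,\lambda_h^{-\beta})$, which is also summable.

For the last assertion, we prove the following by induction. If $w_h(v)<2$, there are a coordinate $j$ of level at most $h$ and a sign $\varsigma$ such that

$$\varsigma\,\partial_j(F_h+W)(v)\le-1,\qquad\varsigma\,\partial_jw_h(v)\ge0.\tag{5}$$

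First suppose that a key of level $h$ has value at most $3$, and that the derivative of $F_h$ with respect to it is at most $-c_h$. Some coordinate of its group has $t=\zeta_jv_j/\lambda_h\le3$. No other key in $F_h$ uses this group, so

$$\zeta_j\,\partial_j(F_h+W)\le-\phi'(t)-\psi(-t-2)\le-1.$$

This gives (5) with $\varsigma=\zeta_j$. By (4), it settles $h=0$, and for $h\ge1$ it settles three cases: $2\le u\le3$; $u<2$ with $w'\ge2$; and $u>3$ with $w''\ge2$.

If $u<2$ and $w'<2$, then near $v$ the lower levels enter $F_h$ only through $F'-c_h(u+5)\psi(w')$. Take $j$ and $\varsigma$ from (5) for $(F',w')$. The second term has a nonpositive derivative in that direction, and $\partial_jw_h=0$, so (5) holds. The remaining case, $u>3$ and $w''<2$, is the same with $F''-c_h(w_h+5)\psi(w'')$. □

**Lemma 7.** *For any method that receives values and gradients of $F_H$, with probability at least $49/50$ its first $2^{H-1}$ queries all satisfy $w_H<1$.*

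*Proof.* For a method run on $F_h$, let $\tau$ be the number of queries before the first one with $w_h\ge1$. Let $\eta_h$ be the infimum of $2^{-h}\,\mathbb E\min\{\tau,2^h\}$ over all methods. By (3), $\eta_0\ge1-e^{-8}$.

For $h\ge1$ there are deterministic constants $b',b''$ with the following properties:

1. Near a point where $u<1$ and $w'<1$, we have $F_h=F'+b'$.
2. Near a point where $w_h<1$ and $w''<1$, we have $F_h=\mathcal L_h(F',w',u,F''+b'';E_{h-1}+12c_h)$.

Consider a fictitious run in two phases. Answer with the first formula until $2^{h-1}$ queries have been answered or the next query has $w'\ge1$. Then answer with the second formula until $2^{h-1}$ more have been answered or the next query has $w''\ge1$.

The first phase is a run on $F'$. Conditionally on $(F',w',u)$, the second is a run on $F''$. So each has expected length at least $2^{h-1}\eta_{h-1}$.

The queries of the first phase are independent of $u$, and those of both phases are independent of $w_h$. By (3), except with probability $2^{h+1}e^{-8(h+1)}$, we have $u<1$ throughout the first phase and $w_h<1$ throughout both. In that case the fictitious run is the true one, and $\tau$ is at least its length. Therefore

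$$\eta_h\ge\eta_{h-1}-2^{h+1}e^{-8(h+1)},$$

and $\eta_H\ge0.99$. Now apply Markov's inequality to $2^H-\min\{\tau,2^H\}$. □

**Theorem 8.** *For each $\beta\in(0,1]$ there are $C,\epsilon_0>0$ such that $\mathcal N_1(n,\epsilon)=\Omega(\epsilon^{-r})$ whenever $\epsilon\le\epsilon_0$ and $n\ge C\log^2(1/\epsilon)$.*

*Proof.* Let $C_1$ bound the Hölder constant of $\nabla(F_H+W)$. Put $\lambda=(2C_1\epsilon)^{1/\beta}$ and $f(v)=2\epsilon\lambda\,(F_H+W)(v/\lambda)$. Its gradient has Hölder constant at most $1$, and its initial gap is $\mathcal O(\epsilon^r2^H)$. Thus Assumption 1 holds for some $H$ with $2^H=\Theta(\epsilon^{-r})$. By Lemmas 6 and 7, with probability at least $49/50$ we have $\|\nabla f\|_\infty\ge2\epsilon$ at each of the first $2^{H-1}$ queries. Adding unused variables gives every larger dimension. □

### 3.2 Methods with values and directional derivatives

We now hide the large partial derivatives inside a dense Gaussian vector, which is a fixed part of the objective. Let $K$ be a sufficiently large integer, $s=\lfloor\sqrt K\rfloor$ and $d\ge K^{20}$.

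Consider the following game. A uniform $s$-element set $S\subset\{1,\dots,d\}$ and an independent vector $\gamma\sim N(0,I_d/d)$ are hidden. A player adaptively makes at most $m$ exact measurements of $\mathbf 1_S+K\gamma$, and at most $\sqrt d$ tests of the form "is $j\in S$?". The player wins by testing every element of $S$.

The two estimates in the next proof adapt arguments of Castro [6] and of Price and Woodruff [15].

**Lemma 9.** *There is an absolute constant $c>0$ such that the winning probability is at most $1/20$ if $m\le c\max\{K^2\log K,\log\log d\}$. If $m=0$, it is at most $s/\sqrt d$.*

*Proof.* If $m=0$, even one positive answer has probability at most $s/\sqrt d$.

In general, let $\vartheta$ be the winning probability. By Gram–Schmidt, we may assume that the measurement vectors $a^1,\dots,a^m$ are orthonormal. Given $S$ and the past, each measurement is then Gaussian with variance $K^2/d$. For two laws $P,Q$ and an event $A$, we use the data processing inequality

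$$P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.\tag{6}$$

*The case $m\le cK^2\log K$.* Draw $i$ uniformly outside $S$. Let $P$ be the law of $S$, $i$ and the transcript. Let $Q$ be that law when $e_i$ is added to the measured vector, with tests still answered according to $S$. Under $P$, the index $i$ is independent of the transcript given $S$. The chain rule gives

$$\mathrm{KL}(P\|Q)=\frac d{2K^2}\,\mathbb E_P\sum_l(a_i^l)^2\le\frac{dm}{2K^2(d-s)}\le\frac m{K^2}.$$

Let $A$ be the event that all of $S$ is tested and $i$ is not. Then $P(A)\ge\vartheta-2/\sqrt d$. Under $Q$, on $A$, the run coincides with the run whose hidden set is $S\cup\{i\}$, and $i$ is the only untested element of that set. Given this set and $\gamma$, at most one of the $s+1$ equally likely choices of $i$ has this property. So $Q(A)\le1/(s+1)$, and (6) gives

$$\vartheta\le\frac2{\sqrt d}+\frac{c\log K+\log2}{\log(s+1)}\le\frac1{20}.$$

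*The case $m\le c\log\log d$.* Reveal all of $S$ except a uniformly chosen element $i$, which is then uniform among at least $d/2$ candidates. Run the player with all tests of candidates answered negatively. This produces a list of at most $\sqrt d$ indices that contains $i$ with probability at least $\vartheta$.

After subtracting known terms and rescaling, measurement $l$ is $Y=b_i+\xi$. Here $\xi$ is standard normal, and $b_j=\sqrt d\,a_j^l/K$ has mean square at most $1$ over the candidates. Condition on the past, and let $\mu$ be the posterior law of $i$. Bounding the entropy of $Y$ by its cross-entropy with the Cauchy density, and using Jensen's inequality twice, gives

$$I(i;Y)\le\mathbb E\log\big(\pi(1+Y^2)\big)-\tfrac12\log(2\pi e)\le\mathbb E_\mu\log(2+b_i^2)\le\mathrm{KL}(\mu\|\mathrm{uniform})+\log3.$$

So the information $I_l$ in the first $l$ measurements satisfies $I_l\le2I_{l-1}+\log3$, and $I_m\le2^m\log3$. Apply (6) to the joint law of $i$ and the measurements, and to the product of their laws. This yields $\vartheta\log(\sqrt d/2)\le2^m\log3+\log2$, so $\vartheta\le1/20$. □

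We place $K$ independent copies $(S_t,\gamma_t)$ of this game in a chain. As in [2], the noise acts on the current link. Let $X$ consist of vectors $x_t,y_t\in\mathbb R^d$ for $1\le t\le K$. Draw independent uniform indices $i_t$, and write $z_t=y_{t,i_t}$ and $z_0=2$. Define

$$a_t=\psi(z_{t-1})\prod_{l=t}^K\big(1-\psi(z_l)\big),\qquad1\le t\le K+1.$$

For $1\le t\le K$, let

$$V_t=-\frac{12t}K-\frac1{Ks}\sum_{j\in S_t}\phi(sx_{t,j})-\phi(\langle\gamma_t,x_t\rangle),$$

$$D_t=\Psi(z_t-1)-\frac{\Psi(sz_t)}s-\frac{5+\phi(sz_t)}s\prod_{j\in S_t}\psi(sx_{t,j})+\frac{\Psi(-sz_t)}s+\sum_{j\in S_t}\frac{\Psi(-sx_{t,j})}s.$$

With $V_{K+1}=-12(K+1)/K$, put

$$\Phi(X)=\sum_{t=1}^{K+1}a_tV_t+\frac1K\sum_{t=1}^KD_t.$$

Descent in link $t$ first moves the coordinates in $S_t$. Once all of them have moved, $D_t$ drives $z_t$ upward, and this activates link $t+1$.

**Lemma 10.** *Suppose that $\|\gamma_t\|\le2$ and $\|\gamma_t\|_\infty\le1/(2K)$ for all $t$. Then $|\Phi(0)|$, $-\inf\Phi$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are bounded above by an absolute constant. If moreover $z_K<2/s$ and $|\langle\gamma_t,x_t\rangle|\le1/K$ for all $t$, then $\|\nabla\Phi(X)\|_\infty\ge1/(2K)$.*

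*Proof.* The $D_t$ depend on disjoint sets of $s+1$ variables. They vanish at the origin, are at least $-13$, and have first partial derivatives $\mathcal O(1)$ and second partial derivatives $\mathcal O(s)$. Since $s^2\le K$, the sum $K^{-1}\sum_tD_t$ satisfies the required bounds. Each $V_t$ has bounded value, gradient and Hessian.

Take independent bits that equal one with probabilities $p_l=\psi(z_l)$, for $0\le l\le K$. Then $a_t$ is the probability that the last one occurs at position $t-1$, so $\sum_ta_t=1$. For $l<l'$ we have

$$\sum_t\Big|\frac{\partial a_t}{\partial p_l}\Big|\le2\prod_{k>l}(1-p_k),\qquad\sum_t\Big|\frac{\partial^2a_t}{\partial p_l\partial p_{l'}}\Big|\le2\prod_{k>l,\,k\ne l'}(1-p_k).$$

The sums

$$\sum_lp_l\prod_{k>l}(1-p_k),\qquad\sum_{l<l'}p_lp_{l'}\prod_{k>l,\,k\ne l'}(1-p_k)$$

are at most $1$, since each adds probabilities of disjoint events. Together with $(\psi')^2\le C\psi$, this bounds the gradient of $\sum_ta_tV_t$. It also bounds the Frobenius norms of the $zx$ block of its Hessian and of the off-diagonal part of the $zz$ block. The diagonal entries of the $zz$ block are bounded, and so is the $xx$ block $\sum_ta_t\nabla^2V_t$.

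Under the additional hypotheses, $V_1\ge\dots\ge V_{K+1}$ at $X$. By the description with bits, $\sum_ta_tV_t$ has a nonpositive derivative in every $z_l$. Each $D_t$ is nonincreasing in every variable. Let $t\le K$ be the largest index with $z_{t-1}\ge2/s$.

If $z_{t-1}<2$, the first two terms of $D_{t-1}$ give $\partial\Phi/\partial z_{t-1}\le-1/K$. Otherwise $a_t=1$. If some $j\in S_t$ has $sx_{t,j}<2$, then

$$\frac{\partial\Phi}{\partial x_{t,j}}\le-\frac{\phi'(sx_{t,j})+\psi(-sx_{t,j})}K+\|\gamma_t\|_\infty\le-\frac1{2K}.$$

If there is no such $j$, the product in $D_t$ equals $1$. Since $sz_t<2$, we obtain $\partial\Phi/\partial z_t\le-[\phi'(sz_t)+\psi(-sz_t)]/K\le-1/K$. □

**Theorem 11.** *For each $\beta\in(0,1]$ there are $C,\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-C}$,*

$$\mathcal N_{\rm dir}(n,\epsilon)=\Omega\big(\epsilon^{-3}\log(1/\epsilon)+\epsilon^{-1}\log\log n\big).$$

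*Proof.* We choose $K=\Theta(1/\epsilon)$ below. With $c$ from Lemma 9, put

$$d=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad m=\big\lfloor c\max\{K^2\log K,\log\log d\}\big\rfloor,\qquad N=\Big\lfloor\frac{Km}4\Big\rfloor.$$

Let $H=\lceil\log_2N\rceil+1$ and $R=(K^22^H)^{1/\beta}$. For suitable $C$ and $\epsilon_0$, we have $K,N,R\le d^{1/20}$.

*The function.* To handle distant queries, we switch to an independent copy of the function of Section 3.1 when $X$ is large:

$$f(X,v)=\Big[1-\psi\Big(\frac{\|X\|}R-1\Big)\Big]\Phi(X)+\psi\Big(\frac{\|X\|}R\Big)F_H(v)+W(v).$$

This uses at most $n$ variables. Suppose that the $\gamma_t$ satisfy the norm bounds of Lemma 10. Then $|\Phi|=\mathcal O(R)$ for $\|X\|\le3R$, so the first term has bounded gradient and Hessian. By Lemma 6 and the product rule, the gradient of the other two terms has Hölder constant $\mathcal O(1+2^HR^{-\beta})=\mathcal O(1)$. These two terms are nonnegative and vanish at the origin. Thus $f/C_2$ satisfies Assumption 1 for a constant $C_2$ depending only on $\beta$. Take $K=\lfloor1/(5C_2\epsilon)\rfloor$.

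Fix a method that makes $N$ queries. A query *touches* a coordinate of $X$ if $\|X\|<3R$ and that coordinate has absolute value at least $1/s$. At most $9NR^2s^2\le\sqrt d$ coordinates are touched in any run. Answers at points with $\|X\|\ge3R$ do not involve $\Phi$.

*The Gaussian terms stay small.* Let $\mathcal G$ be the event that the $\gamma_t$ satisfy the norm bounds of Lemma 10, and that $|\langle\gamma_t,x_t\rangle|\le1/K$ for all $t$ at every query with $\|X\|<3R$.

Condition on all the data except $\gamma_t$. Each answer then depends on $\gamma_t$ through two inner products, with the query point and with the requested direction. By Gram–Schmidt, the projection of $\gamma_t$ onto the span of these at most $2N$ vectors has expected squared norm at most $2N/d$. So some inner product condition fails with probability at most $18NR^2K^3/d$. With Gaussian tail bounds for the norms, $\mathbb P(\mathcal G)\to1$ as $K\to\infty$.

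*Links cannot be skipped.* Let $\sigma_t$ be the index of the first query that touches $z_t$, with $\sigma_0=1$. Let $\tau_t$ be the first index by which every $x_{t,j}$ with $j\in S_t$ has been touched. These indices are infinite if the events do not occur.

Before query $\min\{\sigma_t,\tau_t\}$, the product in $D_t$ vanishes near each query that involves $\Phi$, and the other terms are locally independent of $z_t$. The answers are therefore those of the function in which $z_t$ is replaced by $0$. That function is independent of $i_t$, so

$$\mathbb P(\sigma_t\le\min\{\tau_t,N\})\le1/\sqrt d.\tag{7}$$

Next, condition on all the data except $(S_t,\gamma_t)$. A player of the game can simulate the method as follows. The player tests each touched coordinate of $x_t$, which determines $D_t$ near the query. Before query $\sigma_{t-1}$, the weight $a_t$ vanishes locally and no measurement is needed. By Lemma 9,

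$$\mathbb P(\tau_t\le N,\ \tau_t<\sigma_{t-1})\le s/\sqrt d.\tag{8}$$

From query $\sigma_{t-1}$ on, and on $\mathcal G$, the function $V_t$ is locally a known function minus $K^{-1}\langle\mathbf 1_{S_t}+K\gamma_t,x_t\rangle$. So two measurements per query suffice for a simulation that is exact on $\mathcal G$. Call link $t$ *fast* if $\tau_t\le\min\{N,\sigma_{t-1}+m/2\}$. By Lemma 9,

$$\mathbb P(\mathcal G\text{ holds and link }t\text{ is fast})\le1/20.\tag{9}$$

*Conclusion.* Suppose that none of the events in (7) and (8) occurs and that $\sigma_K\le N$. Then

$$1=\sigma_0\le\tau_1<\sigma_1\le\dots\le\tau_K<\sigma_K\le Km/4,$$

so at least $K/2$ links are fast. By (9) and Markov's inequality, this happens together with $\mathcal G$ with probability at most $1/10$. By Lemma 7, applied conditionally on $\Phi$, all queries have $w_H(v)<1$ except with probability $1/50$.

Hence, for large $K$, with probability at least $4/5$ the event $\mathcal G$ holds, $z_K$ is never touched, and $w_H(v)<1$ at the output. If the output has $\|X\|\ge2R$, Lemma 6 gives $\|\nabla f\|_\infty\ge1$. Otherwise, Lemma 10 gives

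$$\|\nabla f\|_\infty\ge\frac1{2K}-\mathcal O(2^H/R)\ge\frac1{4K}>C_2\epsilon.$$

So, with probability at least $4/5$, the function $f/C_2$ is admissible and the method fails on it. Thus $\mathcal N_{\rm dir}\ge N$. □

**Remark 2.** Theorem 11 applies to BCD methods that request values and one partial gradient at a time, with $n$ replaced by the number of blocks. It suffices to let $f$ depend on one variable in each block.

**Corollary 12.** *For each $\beta\in(0,1]$ there is $C$ such that the following statements hold for sufficiently small $\epsilon$.*

1. *The estimate $\mathcal N_0=\mathcal O(\mathcal N_1\log\log n)$ holds uniformly in $\epsilon$ and $n\ge C\log^2(1/\epsilon)$ if and only if $\beta<1/2$.*
2. *If $\beta>1/2$ and $\epsilon^{-C}\le n\le e^{1/\epsilon}$, then both $\mathcal N_0$ and $\mathcal N_{\rm dir}$ are $\Theta(\epsilon^{-3}\log(1/\epsilon))$.*
3. *For fixed $\epsilon$, the order of $\mathcal N_0$ as $n\to\infty$ is exactly $\log\log n$.*

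*Proof.* Items 2 and 3 follow from Theorems 4 and 11. For $\beta<1/2$, item 1 follows from Theorems 4 and 8. For $\beta\ge1/2$, we have $\mathcal N_1=\mathcal O(\epsilon^{-3})$. At $n=\lceil\epsilon^{-C}\rceil$, Theorem 11 then gives $\mathcal N_0/\mathcal N_1=\Omega(\log n)$. □

## 4 Conclusions

When the full gradient is Hölder continuous with exponent below $1/2$, the iteration bound of [1] can be attained as a bound on function values, up to a factor $\log\log n$. Outside very low dimensions, no first-order method improves on its order. Above $1/2$, the optimal number of values has order $\epsilon^{-3}\log(1/\epsilon)$ for $\epsilon^{-C}\le n\le e^{1/\epsilon}$, whatever the exponent. For the regression objective $\frac1p\|Ax-b\|_p^p$ with $1<p\le2$, the exponent is $p-1$. The threshold is therefore $p=3/2$, the value used in the experiments of [1].

Three questions remain open: (i) the exact power of the logarithm at $\beta=1/2$; (ii) whether $\log\log n$ must multiply all of $\epsilon^{-r}$ when $\beta<1/2$; and (iii) whether the power of $n$ in Theorem 5 is optimal in moderate dimension.
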